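# A Short Analysis of Greedy Merging for Segmented Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit fixed design segmented regression, where a $k$-piecewise linear function in $d$ dimensions must be estimated from $n$ noisy samples. Acharya, Diakonikolas, Li and Schmidt proved that greedy merging finds, in time $O(nd^2\log n)$, an estimate with $O(k)$ pieces and mean-squared error $\widetilde O(kd/n+\sqrt{k/n})$.

We give a short proof of this guarantee. We keep their merging loop and change the score by which it ranks intervals. The error analysis then needs only the textbook bound for least squares on one interval and the triangle inequality. It also removes the $\sqrt{k/n}$ term and the need to know the noise variance. A separate short argument covers the algorithm with its original score.

## 1 Introduction

In *segmented regression*, the observations are ordered along one coordinate, and the regression function is linear on each of $k$ unknown segments. Dynamic programming computes the best $k$-piece fit, but takes time quadratic in the number of samples [BP98]. Acharya, Diakonikolas, Li and Schmidt [ADLS16] obtained nearly linear time at the price of a slower rate of convergence. Their algorithm starts from single points and repeatedly merges neighboring intervals, sparing the few pairs that a linear function fits worst.

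Most of the work in their proof comes from how the fit is scored. Their score is a residual sum of squares, which contains the entire energy of the noise. The analysis must separate that energy from the estimation error, and its fluctuations cause the slower rate.

We score an interval by *how far its least squares fit is from the least squares fits on some of its subintervals*. If the regression function is linear on the interval, all of these fits are close to it, so the score is small. Conversely, small scores tie the final fit to the fits on the true segments, and hence to the regression function. Both implications are triangle inequalities. A linear number of subintervals suffices, so the running time is unchanged.

## 2 Preliminaries

We observe
$$y_i=f(x_i)+\epsilon_i,\qquad i\in[n],$$
where the points $x_i\in\mathbb R^d$ are fixed and are the rows of a matrix $X$ of rank $r$. The $\epsilon_i$ are i.i.d. with mean zero and variance $s^2$, and satisfy $\mathbb E\,e^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$. We identify a function with its vector of values at the $x_i$. As in [ADLS16], the points are ordered by the partition coordinate, and an *interval* is a nonempty set of consecutive indices.

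**Definition 1.** A function is *$k$-piecewise linear* if $[n]$ can be partitioned into at most $k$ intervals, its *pieces*, on each of which it has the form $x\mapsto\langle\theta,x\rangle$.

We assume that $f$ is $k$-piecewise linear and fix its pieces. An interval is *flat* if it lies inside one piece. Every other interval straddles one of the at most $k-1$ boundaries between pieces. Therefore

$$\text{any family of disjoint intervals has at most }k-1\text{ members that are not flat.}\tag{1}$$

For an interval $I$, a subscript $I$ on $X$, $y$, $f$ or $\epsilon$ denotes restriction to $I$, and $\|v\|_I^2=\sum_{i\in I}v_i^2$. Let $V_I\subseteq\mathbb R^I$ be the column space of $X_I$, and let $P_I$ be the orthogonal projection onto it. The least squares fit on $I$ and its residual sum of squares are
$$g_I=P_Iy_I,\qquad \mathrm{RSS}(I)=\|y-g_I\|_I^2 .$$
The error of an estimate is $\mathrm{MSE}(\hat f)=\frac1n\|\hat f-f\|^2$.

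We use the tuning parameters of [ADLS16], a real $\tau>0$ and an integer $1\le\gamma<n$, and set
$$m=(2+2/\tau)k+\gamma,\qquad K=\lfloor(1+1/\tau)k\rfloor\ge k,\qquad R=\lceil\log_2(n/\gamma)\rceil .$$
Running times count arithmetic operations, and $\delta\in(0,1)$ is arbitrary.

### 2.1 Our Contributions

The main theorem of [ADLS16] is their Theorem 2, made precise in their Theorems 18 and 19. It gives an algorithm that takes $s^2$ as an input, runs in time $O(nd^2R)$, and returns an $m$-piecewise linear $\hat f$ such that, with probability at least $1-\delta$,
$$\mathrm{MSE}(\hat f)=O\!\left(\sigma^2\,\frac{m\,(r+\log(n/\delta))}{n}+\sigma^2\,\frac{\tau+\sqrt k}{\sqrt n}\,\log\frac n\delta\right).\tag{2}$$
The second term is printed there with $\sigma$ in place of $\sigma^2$. We write $\sigma^2$, which is what their concentration bound (Corollary 7) gives and is how the error scales with the data. Our main result implies the guarantee under either reading.

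**Theorem 2** (informal statement of Theorems 6 and 7). *There is an algorithm that needs none of $s$, $\sigma$ and $\delta$, runs in time $O(nd^2R)$, and returns an $m$-piecewise linear $\hat f$ such that, with probability at least $1-\delta$,*
$$\mathrm{MSE}(\hat f)=O\!\left(\sigma^2\,\frac{m\,(r+\log(n/\delta))}{n}\right).$$

For $\tau=\gamma=1$, this gives at most $4k+1$ pieces in time $O(nd^2\log n)$, with the rate that [ADLS16, Theorem 16] proves for the exact dynamic program. For $\tau>2k$ and $\gamma=1$, the output has at most $2k+1$ pieces.

For readers interested in the unmodified algorithm, we also prove (2) for it directly.

**Theorem 3** (informal statement of Theorem 9). *The algorithm of [ADLS16] satisfies (2), even with $\sqrt k$ in place of $\tau+\sqrt k$.*

Neither error analysis depends on the other. We do not treat the extensions to misspecified models in [ADLS16].

### 2.2 Comparison to prior work

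**Earlier proofs.** The proof in [ADLS16] conditions on four events. Two of them need union bounds over collections of $k$ intervals, and a third needs Bernstein's inequality. The proof then sorts the output intervals into three classes, expands both sides of the merging inequality, bounds five resulting terms, and solves a quadratic inequality. The multidimensional extension by Diakonikolas, Li and Voloshinov [DLV20] follows the same outline.

Our proof of Theorem 7 conditions on one event, that least squares is accurate on every flat interval, and uses none of these steps. The one added cost is in the running time analysis, where we use the classical row-by-row least squares solver in place of a black box.

**Greedy merging.** The loop, and the observation that some spared pair must be flat, come from [ADHLS15, ADLS17, ADLS16]. Compton and Li [CL26] state the loop's guarantee as a bound on the largest cost of an output interval. They apply it to density estimation with a cost that is a supremum over intervals. The first step of our analysis is an argument of this kind. Bottom-up merging with other criteria is studied for piecewise constant signals and linear trends in [Fry18, MF19].

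**Multiscale methods.** Checking a fit on many subintervals is an established idea [Nem85, DK01, FMS14], also for linear models [Fry20]. So is comparing estimates on nested windows [Lep90]. The closest statistical result is that of Li, Guo and Munk [LGM19]. They obtain the rate $k\log n/n$ for step functions by minimizing the number of jumps subject to such checks, with a threshold that depends on $\sigma$. Dyadic CART [Don97, CG21] is fast and nearly attains this rate, but a dyadic partition may need on the order of $k\log(n/k)$ pieces.

What we add is a linear-size family of checks, taken from the history of the merges, that works for an arbitrary design matrix. To use it we split an interval at a lowest common ancestor, a standard device in range queries [AS87]. We are not aware of an earlier proof of Theorem 2.

### 2.3 Mathematical Preliminaries

The following standard bound is the only probabilistic input to Theorem 2. The proof is the Gaussian averaging argument used in [HKZ12].

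**Lemma 4.** *Fix an interval $I$ and an orthogonal projection $P$ on $\mathbb R^I$ of rank at most $p$. For every $u>0$,*
$$\Pr\left[\|P\epsilon_I\|^2>\sigma^2(2p+4u)\right]\le e^{-u}.$$

*Proof.* Let $z$ be an independent standard Gaussian vector in $\mathbb R^I$. We integrate $e^{\langle Pz,\epsilon_I\rangle/(\sqrt2\sigma)}$ over $z$ first for the equality below, and over $\epsilon$ first for the inequality that follows it:
$$\mathbb E\,e^{\|P\epsilon_I\|^2/(4\sigma^2)}=\mathbb E\,e^{\langle Pz,\epsilon_I\rangle/(\sqrt2\sigma)}\le\mathbb E\,e^{\|Pz\|^2/4}=2^{\operatorname{rank}(P)/2}\le e^{p/2}.$$
Now apply Markov's inequality. ∎

### 2.4 Runtime of linear least squares

Solving a least squares problem by plane rotations [Gen73] also yields the residual of every prefix. We recall the method to show that it needs no rank assumption.

**Lemma 5.** *In time $O(|I|d^2)$ one can compute $g_I$, a coefficient vector for it, and $\mathrm{RSS}(J)$ for every prefix and every suffix $J$ of $I$.*

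*Proof.* Read the rows of $A_I=[X_I\;\;y_I]$ in order. For the prefix $J$ read so far, maintain an upper triangular $(d+1)\times(d+1)$ matrix $U$ with $U^TU=A_J^TA_J$, in which every row with a zero diagonal entry is zero. Initially $U=0$.

To insert a row $a$, go through $j=1,\dots,d+1$. Whenever $a_j\ne0$, rotate $a$ against row $j$ of $U$ to make $a_j=0$, which leaves $U_{jj}\neq0$. The rotations preserve $U^TU+a^Ta$ and end with $a=0$. This restores the invariant in time $O(d^2)$.

We have $\|X_J\theta-y_J\|=\|U\binom{\theta}{-1}\|$ for all $\theta$. Back-substitution, skipping zero rows, finds a $\theta$ for which the first $d$ coordinates of $U\binom{\theta}{-1}$ vanish. The last coordinate does not depend on $\theta$. So this $\theta$ is optimal and $\mathrm{RSS}(J)=U_{d+1,d+1}^2$. For suffixes, read the rows in reverse. ∎

## 3 A simple greedy merging algorithm

### 3.1 The algorithm

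The following is the loop of [ADLS16], with the score $e$ left as a parameter.

> **Algorithm 1.** Greedy merging with score $e$.
>
> 1. Let $\mathcal I$ be the partition of $[n]$ into singletons.
> 2. While $|\mathcal I|>m$, perform a *round*:
>    - Pair the first interval of $\mathcal I$ with the second, the third with the fourth, and so on. An unpaired last interval is left alone. The union of a pair is a *candidate*.
>    - *Spare* the $K$ candidates with the largest scores, breaking ties arbitrarily. Replace every other pair by its union.
> 3. Return the function $\hat f$ that equals $g_I$ on each $I\in\mathcal I$.

Call an interval a *node* once it has been a member of $\mathcal I$. The nodes form a binary forest whose leaves are the singletons, and the children of a merged interval are the two intervals it replaced. For a candidate or node $I$, define
$$\mathcal T(I)=\{\text{prefixes of }I\}\cup\{\text{suffixes of }I\}\cup\{\text{nodes contained in }I\}.$$
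Our score is
$$e(I)=\max_{J\in\mathcal T(I)}\|g_J-g_I\|_J .\tag{3}$$
The family $\mathcal T(I)$ has fewer than $4|I|$ members. It includes $I$ as a prefix of itself, and no node is created inside $I$ after $I$ is formed. So a merged interval retains the score it had as a candidate.

If the partition coordinate has ties that the output must not separate, start from the blocks of tied points. These blocks are flat and each piece of $f$ is a union of them, so the proofs below apply with blocks in place of singletons.

### 3.2 Runtime

**Theorem 6.** *With any score, Algorithm 1 stops after at most $R$ rounds and returns at most $m$ pieces. With the score (3), it runs in time $O(nd^2R)$.*

*Proof.* A round turns $q$ intervals into $\lceil q/2\rceil+K$, so it halves $q-2K$, rounding up. After $R$ rounds we would have $q-2K\le\lceil n/2^R\rceil\le\gamma$, and hence $q\le m$.

It remains to score a candidate $I$ in time $O(|I|d^2)$. For $J\subseteq I$, the restriction of $g_I$ to $J$ lies in $V_J$, so Pythagoras' theorem gives
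$$\|g_J-g_I\|_J^2=\|y-g_I\|_J^2-\mathrm{RSS}(J).$$
Apply Lemma 5 to $I$ and form the partial sums of the squared entries of $y_I-g_I$. The first term on the right is a difference of two partial sums. The second is supplied by Lemma 5 if $J$ is a prefix or suffix. If $J$ is a node, we store its RSS when it is created. Thus each $J\in\mathcal T(I)$ costs $O(1)$ further operations.

The candidates in a round are disjoint, and the $K$ largest scores can be selected in linear time. So each round takes time $O(nd^2)$, as do the initialization and the final fit. ∎

### 3.3 Analysis

**Theorem 7.** *Let $\lambda^2=\sigma^2\left(2r+4\ln(n^2/\delta)\right)$. With probability at least $1-\delta$, Algorithm 1 with the score (3) returns $\hat f$ with*
$$\mathrm{MSE}(\hat f)\le 75\,m\lambda^2/n .$$

*Proof.* If $J$ is flat, then $f_J\in V_J$, so $g_J-f_J=P_J\epsilon_J$. By Lemma 4 and a union bound over at most $n^2$ intervals, with probability at least $1-\delta$,
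$$\|g_J-f\|_J\le\lambda\qquad\text{for every flat interval }J.\tag{4}$$
Assume (4). The rest of the proof is deterministic.

*Step 1: every node has score at most $2\lambda$.* If $I$ is flat and $J\subseteq I$, then
$$\|g_J-g_I\|_J\le\|g_J-f\|_J+\|f-g_I\|_I\le2\lambda .$$
So singletons and flat candidates have score at most $2\lambda$. Every other node was formed in a round that spared $K\ge k$ disjoint candidates, each with a score at least as large as its own. By (1), one of them was flat.

*Step 2: if $J$ is a flat subinterval of an output interval $I$, then $\|f-g_I\|_J^2\le50\lambda^2$.* Suppose first that $J$ is a prefix or suffix of a node $N\subseteq I$. Then $J\in\mathcal T(N)$ and $N\in\mathcal T(I)$, so
$$\|f-g_I\|_J\le\|f-g_J\|_J+\|g_J-g_N\|_J+\|g_N-g_I\|_N\le\lambda+e(N)+e(I)\le5\lambda .$$
This covers singletons, which are nodes. Any longer $J$ meets both children of the smallest node containing it. It is therefore the disjoint union of a suffix of the left child and a prefix of the right child. Each part is flat and contributes at most $25\lambda^2$.

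*Step 3: summation.* Cut $[n]$ at the boundaries of the output intervals and of the pieces of $f$. This produces fewer than $m+k\le3m/2$ intervals, and Step 2 applies to each. Hence $\|f-\hat f\|^2\le75\,m\lambda^2$. ∎

This completes the proof of Theorem 2, and with it the guarantee (2).

## 4 The original merging score

The algorithm of [ADLS16] is Algorithm 1 with the score
$$e_0(I)=\mathrm{RSS}(I)-s^2|I| .$$
This score fluctuates with $Z(I)=\sum_{i\in I}(\epsilon_i^2-s^2)$, so we need one more standard inequality.

**Fact 8** (Bernstein's inequality; [Ver12, Proposition 5.16 with Lemma 5.14 and Remark 5.18]). *There is an absolute constant $C$ such that, for every fixed interval $I$ and every $u>0$,*
$$\Pr\left[|Z(I)|>C\sigma^2\left(\sqrt{|I|u}+u\right)\right]\le2e^{-u}.$$

As in [ADLS16], we compare merged intervals with flat spared ones. Here a single inequality handles all output intervals, and each one that is not flat is compared with a single spared candidate.

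**Theorem 9.** *Algorithm 1 with the score $e_0$ runs in time $O(nd^2R)$ and returns at most $m$ pieces. With probability at least $1-\delta$,*
$$\mathrm{MSE}(\hat f)=O\!\left(\sigma^2\,\frac{m\,(r+\log(n/\delta))}{n}+\sigma^2\sqrt{\frac kn}\,\log\frac n\delta\right).$$

*Proof.* The first sentence follows from Lemma 5 and the first part of Theorem 6.

Put $u=\ln(3n^2/\delta)$ and $\mu^2=\sigma^2(2r+2+4u)$. Let $Q_I$ be the orthogonal projection onto $V_I+\mathbb Rf_I$, which has dimension at most $r+1$. By Lemma 4, Fact 8 and a union bound, with probability at least $1-\delta$ every interval satisfies
$$\|Q_I\epsilon_I\|\le\mu,\qquad|Z(I)|\le C\sigma^2\left(\sqrt{|I|u}+u\right).$$
Assume these bounds. The vector $v=g_I-f_I$ lies in the range of $Q_I$, so
$$e_0(I)-Z(I)=\|\epsilon_I-v\|^2-\|\epsilon_I\|^2\ge\|v\|^2-2\mu\|v\|\ge\tfrac12\|v\|^2-2\mu^2 .$$
Summing over the output partition $\mathcal I$ gives
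$$\|\hat f-f\|^2\le4m\mu^2+2\sum_{I\in\mathcal I}\bigl(e_0(I)-Z(I)\bigr).\tag{5}$$

On any flat interval $I$, the vector $f_I$ competes in the least squares problem, so $e_0(I)\le Z(I)$. It therefore suffices to sum in (5) over the set $\mathcal J$ of output intervals that are not flat. By (1) there are fewer than $k$ of these, and each was formed in some round.

Suppose $t$ members of $\mathcal J$ were formed in a given round. They are disjoint from the $K$ candidates spared in that round. By (1), at least $K-(k-1-t)\ge t$ of those candidates were flat. Assign to each of the $t$ intervals $I$ a different flat spared candidate $M_I$. Then
$$e_0(I)\le e_0(M_I)\le Z(M_I).$$

The $M_I$ from one round are disjoint, and so are the members of $\mathcal J$. The list of all $I\in\mathcal J$ and all $M_I$ thus has fewer than $2k$ entries, of total length at most $(R+1)n$. By Cauchy–Schwarz,
$$\sum_{I\in\mathcal J}\bigl(e_0(I)-Z(I)\bigr)\le\sum_{I\in\mathcal J}\bigl(|Z(M_I)|+|Z(I)|\bigr)\le C\sigma^2\left(\sqrt{2k(R+1)nu}+2ku\right).$$
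Since $R+1\le2u$, this is at most $2C\sigma^2u\,(\sqrt{kn}+k)$. Substitute into (5), use $k\le m$, and divide by $n$. ∎

**Remark.** The assignment $I\mapsto M_I$ also avoids a gap in the original proof. That proof bounds the sum of $Z$ over $k/\tau$ disjoint intervals by a multiple of $\sqrt n\log(n/\delta)$, whereas the corollary it invokes yields only $\sqrt{nk/\tau}\,\log(n/\delta)$. The difference does not affect the final bound when $\tau$ is constant. Theorem 9 holds for every $\tau$.
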